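# A UNIVERSAL CLOSED FORMULA FOR FEASIBLE DIRECTIONS AND THE NUMBER OF NESTED SQUARE ROOTS IT NEEDS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Generalized projection methods obtain a search direction from an explicit formula, provided that the active gradients are linearly independent. We construct a formula that needs no such assumption. It solves $m$ strict homogeneous linear inequalities in $n$ unknowns whenever they are solvable. It uses only arithmetic and square roots of positive quantities, has no case distinctions, and is real analytic in the data. Its square roots are nested $\min\{m-1,n\}$ deep, and its size is polynomial when $m$ or $n$ is fixed. Conversely, every closed formula without case distinctions for this task has depth at least $\min\{m,n\}-1$, even if exponentials, logarithms and matrix functions are allowed. Depth $\min\{m-1,n\}$ is necessary to approximate the steepest direction as accurately as our formula does. In particular, Sontag's universal formula extends from one affine inequality to $N$, and for $N\le n$ the least possible depth is exactly $N$. We also obtain a strongly sub-feasible method with an explicit direction under a Mangasarian–Fromovitz type condition. The formula is exact in real arithmetic and is not proposed for floating-point use.

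**Key words:** *generalized projection; method of strongly sub-feasible directions; universal formula; nested square roots; lower bound*

**Mathematics Subject Classification:** *90C30, 65K10, 93D15, 14P20*

## 1 Introduction

The starting point of this work is the smooth program

$$\min f_0(x)\quad\text{s.t.}\quad f_j(x)\le 0,\ j\in L_1,\qquad f_j(x)=0,\ j\in L_2. \tag{1.1}$$

Once the equalities are relaxed as in Mayne and Polak [7], each iteration of a method of feasible directions has to solve a system

$$a_j^Td>0,\qquad j=1,\dots,m, \tag{1.2}$$

where the columns of the $n\times m$ matrix $A=(a_1,\dots,a_m)$ are formed from gradients. Let $p(A)$ be the point of least norm in the convex hull of the columns, and let $\mu(A)=\|p(A)\|$. The system (1.2) is solvable exactly on the open set $U=\{A:\mu(A)>0\}$. There $p(A)$ is its steepest solution, but finding it is a quadratic program [16].

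Gradient projection [11] replaces this program by a formula. Jian, Guo and Yang [4] showed that one generalized projection, built from a matrix $(A^TA+D)^{-1}$, suffices for (1.1) from an arbitrary initial point. Their method is strongly sub-feasible: a relaxed constraint, once satisfied, stays satisfied. They assume linear independence of the relevant gradients at every point. This raises the question studied here. Is there a closed formula that gives a direction *whenever one exists*, and how complicated must it be?

The same question arises in control theory. Sontag's universal formula [13],

$$u=\frac{\|b\|^2\,b}{c+\sqrt{c^2+\|b\|^4}}, \tag{1.3}$$

solves the single inequality $c+b^Tu>0$ whenever it is solvable. It is analytic in $(b,c)$, so it produces smooth feedback laws. It was extended to controls in certain balls [5, 6], and Sontag [14] asked for formulas for other control sets. Ong and Cortés [10] gave a smooth formula for two inequalities. For any number of inequalities, Mestres, Cortés and Sontag [8] gave a smooth solution, but it is defined implicitly as the minimizer of a convex function. Other approaches enumerate active sets, which gives a nonsmooth solution [1], or shrink the feasible set to restore linear independence [17].

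The closest ideas come from real algebraic geometry. Mostowski's separation theorem [9] and Efroymson's approximation theorem [3] (see also [2]) are proved by building analytic functions from nested square roots, one boundary stratum at a time. The bare existence of some formula for (1.2) can presumably be extracted from those proofs, and we borrow their principle. To our knowledge, neither an explicit formula for general $m$ nor the necessary depth has been given.

We first make the term precise. A *closed formula* on an open set $W$ is a finite list of functions on $W$, called entries, some of which are the outputs. Each entry is one of the following:

(a) a constant or a coordinate;

(b) the sum, product or quotient of two earlier entries, where a denominator has no zero on $W$;

(c) $\varphi(F_1,\dots,F_s)$, where the $F_i$ are earlier entries, $\varphi$ is real analytic on a set $\Omega=\{\pi_1>0,\dots,\pi_l>0\}$ defined by polynomials $\pi_i$, and $(F_1,\dots,F_s)$ maps $W$ into $\Omega$.

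An entry of type (a) has *depth* zero. An entry of type (b) has the largest depth of its arguments, and one of type (c) has that depth plus one. Thus nonsingular linear systems add no depth. Type (c) covers roots, exponentials, logarithms, error functions, and analytic functions of positive definite matrices. A formula is *radical* if its only $\varphi$ is the square root on $(0,\infty)$. For example, (1.3) is radical of depth one. Formulas that switch between cases, as the one in [4] does, are outside this definition.

Put $r=\min\{m,n\}$. The main results are as follows:

- an explicit radical formula of depth at most $\min\{m-1,n\}$ solves (1.2) on all of $U$, and differs from $p(A)$ by at most $\eta\mu(A)^2$ for any prescribed $\eta\in(0,1/4]$ (Theorem 3.4);
- no closed formula of smaller depth has this accuracy, and none of depth below $r-1$ solves (1.2) on $U$ at all (Theorem 4.2);
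- for $N\le n$ affine inequalities in $n$ unknowns, the least depth of a universal formula is exactly $N$, and for $N>n$ it is $n$ or $n+1$ (Theorem 5.1);
- for locally Lipschitz gradients and bounded iterates, a strongly sub-feasible method based on the formula has the convergence properties proved in [4], with linear independence weakened to a Mangasarian–Fromovitz type condition (Theorem 5.2).

## 2 Description of Formula

Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm, $E$ is an identity matrix, $e_i$ is a unit coordinate vector, and $\varpi=(1,\dots,1)^T$. Index sets are nonempty subsets of $\{1,\dots,m\}$, and vectors indexed by them are padded with zeros when necessary. In Sections 2 and 3 we assume $A\in U$.

For an index set $S$, write

$$A_S=(a_j,\ j\in S),\qquad G_S=A_S^TA_S,\qquad p_S=p(A_S),\qquad \mu_S=\|p_S\|>0.$$

A vector $\nu\ge0$ with $\varpi^T\nu=1$ and $A_S\nu=p_S$ is a vector of *optimal weights* of $S$. The number $\mu_S$ does not increase when $S$ grows, and

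$$a_j^Tp_S\ge\mu_S^2\quad(j\in S),\qquad \|A_S\xi\|\ge\mu_S\|\xi\|_1\quad(\xi\ge0). \tag{2.1}$$

For $\omega>0$ we use the generalized projection

$$\lambda(S,\omega)=\frac{(G_S+\omega E)^{-1}\varpi}{\varpi^T(G_S+\omega E)^{-1}\varpi},\qquad q(S,\omega)=A_S\lambda(S,\omega). \tag{2.2}$$

The vector $\lambda(S,\omega)$ minimizes $\|A_S\lambda\|^2+\omega\|\lambda\|^2$ subject to $\varpi^T\lambda=1$.

**Lemma 2.1.** (i) $\|q(S,\omega)\|^2\le\mu_S^2+\omega$.

(ii) *If $\mu_S<\mu_T$ for all proper subsets $T$ of $S$, then $G_S$ is nonsingular and $\|q(S,\omega)-p_S\|^2\le\omega$.*

(iii) *Every $S$ has a subset $I$ with $|I|\le n$ and $p_I=p_S$.*

*Proof.* (i) Compare $\lambda(S,\omega)$ with optimal weights $\nu$, and use $\|\nu\|\le1$.

(ii) Every vector $\nu$ of optimal weights is positive, so (2.1) forces $a_j^Tp_S=\mu_S^2$ for all $j\in S$. Hence $p_S^Tq=\mu_S^2$ for $q=q(S,\omega)$, and $\|q-p_S\|^2=\|q\|^2-\mu_S^2\le\omega$. If $A_S\xi=0$, multiplication by $p_S^T$ gives $\varpi^T\xi=0$. Unless $\xi=0$, moving $\nu$ along $\xi$ then produces optimal weights with a zero component, which is impossible.

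(iii) Apply (ii) to a smallest subset $I$ with $\mu_I=\mu_S$. □

Next we average the projections (2.2) with inverse-residual weights, in the manner of Shepard [12]. Let $0<\tau\le1$, and let $\mathcal I$ be the family of subsets of $S$ with at most $n$ elements. Put

$$\omega=\frac{\tau^4}{(3m|\mathcal I|)^2},\qquad [t]=\frac{t+\sqrt{t^2+\omega}}2,\qquad q_I=q(I,\omega),$$

and define

$$R_I=\sum_{j\in I}[-\lambda_j(I,\omega)]+\sum_{j\in S}\big[\|q_I\|^2-a_j^Tq_I\big],\qquad P(S,\tau)=\frac{\sum_{I\in\mathcal I}q_I/R_I}{\sum_{I\in\mathcal I}1/R_I}. \tag{2.3}$$

This is a radical formula of depth one in $(A,\tau)$.

**Lemma 2.2.** *If $\|a_j\|\le1$ for all $j$, then $\|P(S,\tau)-p_S\|\le\tau$.*

*Proof.* Note that $\max\{t,0\}<[t]\le\max\{t,0\}+\sqrt\omega/2$. Let $\nu$ be optimal weights of $S$. Since $0\le a_j^Tp_S-\mu_S^2\le1$ for $j\in S$, every $I\in\mathcal I$ satisfies

$$\|q_I-p_S\|^2=\sum_{j\in S}\nu_j\big(\|q_I\|^2-a_j^Tq_I\big)-\sum_{j\in I}\lambda_j(I,\omega)\big(a_j^Tp_S-\mu_S^2\big)\le R_I.$$

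By convexity of the squared norm,

$$\|P(S,\tau)-p_S\|^2\le\frac{|\mathcal I|}{\sum_I1/R_I}\le|\mathcal I|\min_IR_I.$$

Take $I_0$ from Lemma 2.1(iii). Minimize $\|A_{I_0}\lambda\|^2+\omega\|\lambda\|^2$ over the unit simplex, and let $I$ be the support of the minimizer. The minimizer equals $\lambda(I,\omega)$, which is therefore nonnegative. Moreover, $q_I$ lies in the convex hull of the columns of $A_S$, so

$$\|q_I-p_S\|^2\le\|q_I\|^2-\mu_S^2\le\omega.$$

With (2.1), this gives $\|q_I\|^2-a_j^Tq_I\le\omega+\sqrt\omega\le2\sqrt\omega$ for $j\in S$. Hence $R_I\le3m\sqrt\omega=\tau^2/|\mathcal I|$. □

Lemma 2.2 solves (1.2) once $\tau$ is smaller than $\mu(A)^2$. The difficulty is to compute such a positive tolerance by a formula. We do this recursively, constructing approximations $\hat p_S$ of $p_S$ for larger and larger sets $S$.

**Formula A** Parameter: $\eta\in(0,1/4]$. Data: $A\in U$.

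**Step 0** (Scale): Put $s_A=5m(1+\|A\|^2)$ and replace $A$ by $A/s_A$. From now on $\|A\|\le1/(10m)$.

**Step 1** (Initialize): Put $\hat p_{\{j\}}=a_j$. Whenever $\hat p_T$ is defined, put $w_T=\|\hat p_T\|^{-2}$. For $k=2,\dots,r$ and each $S$ with $|S|=k$, carry out Steps 2–4, writing $w_i=w_{S\setminus\{i\}}$.

**Step 2** (Compute tolerances): Put

$$\varepsilon=\eta\Big(\sum_{T\subset S,\ |T|\le k-1}w_T\Big)^{-1},\qquad\text{and, if }k\ge3,\quad \delta=\eta\Big(\sum_{T\subset S,\ |T|\le k-2}w_T\Big)^{-1}. \tag{2.4}$$

**Step 3** (Compute the switching function): If $S=\{i,j\}$, put $\sigma=a_i^Ta_j$. If $k\ge3$, put

$$M=\varepsilon^6(G_S+\varepsilon^6E)^{-1},\qquad \Xi=\sum_{i,j\in S,\ i\ne j}M_{ij}w_iw_j,\qquad \sigma=\frac{\|P(S,\delta^{28})\|^2}{\delta^{56}}-\Xi. \tag{2.5}$$

In both cases put

$$h=\sigma+\sqrt{\sigma^2+\det G_S}. \tag{2.6}$$

**Step 4** (Blend): Put $\theta=h\,\varepsilon^{-18k-57}$, $\tau=\varepsilon^{18k+170}$ and

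$$\hat p_S=\frac{\theta P(S,\tau)+q(S,\theta^2\tau^2)}{1+\theta}. \tag{2.7}$$

**Step 5** (Output): Let $J=\{1,\dots,m\}$. If $m\le n$, put $\Phi=s_A\hat p_J$. If $m>n$, put

$$\Phi=s_AP(J,\tau_0),\qquad \tau_0=\frac\eta2\Big(\sum_{|T|\le n}w_T\Big)^{-1}.$$

**Remark 1** The operations performed depend only on $m$ and $n$. The expression (2.6) has the form of the denominator in (1.3), and its purpose is to distinguish two kinds of linear dependence. Near a positive dependence, where solvability is lost, $\sigma$ is negative and $h$ tends to zero. At a dependence that leaves the system solvable, $\sigma$ is positive and $h$ is positive and analytic. The square roots introduced in (2.5) involve $\delta$ but not $\varepsilon$. For this reason each additional column costs only one level of nesting.

## 3 Global Validity

Until Theorem 3.4, $A$ denotes the scaled matrix. We prove by induction on $|S|$ that $\hat p_S$ is well defined and that

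$$\|\hat p_S-p_S\|\le\eta\mu_S^2. \tag{3.1}$$

The first lemma describes a set that is nearly positively dependent while its proper subsets are not.

**Lemma 3.1.** *Let $|T|\ge2$ and $0<\alpha\le1/2$. Suppose that $\mu_T\le\alpha^2/4$ and that $\mu_I\ge\alpha$ for all proper subsets $I$ of $T$. Then*

(i) *all optimal weights of $T$ are at least $\alpha/2$;*

(ii) *$\|A_T\xi\|\ge(\alpha/2)\|\xi\|_\infty$, unless the components of $\xi$ are all positive or all negative;*

(iii) *$\|A_T\xi\|\ge\mu_T\|\xi\|_\infty$ for all $\xi$.*

*Proof.* (i) Let $\nu$ be optimal weights. By (2.1),

$$\alpha(1-\nu_j)\le\|p_T-\nu_ja_j\|\le\alpha/4+\nu_j,$$

so $\nu_j\ge\alpha/2$.

(ii) After a change of sign, $\max_j\xi_j=\|\xi\|_\infty$ and some component is nonpositive. Then $t=\max_j(-\xi_j/\nu_j)$ lies in $[0,2\|\xi\|_\infty/\alpha]$. The vector $\xi+t\nu$ is nonnegative and has a zero component. Hence

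$$\|A_T\xi\|\ge\alpha\|\xi+t\nu\|_1-t\mu_T\ge\alpha\|\xi\|_\infty-(\alpha/2)\|\xi\|_\infty.$$

(iii) This follows from (ii) and (2.1). □

Now fix $S$ with $|S|=k\ge2$, and assume (3.1) for its proper subsets. Write

$$\mu=\mu_S,\qquad \mu_i=\mu_{S\setminus\{i\}},\qquad \mu'=\min_{i\in S}\mu_i.$$

If $k\ge3$, let $\mu''$ be the least $\mu_T$ over $T\subset S$ with $|T|=k-2$. All these numbers are at most $1/(10m)$. From (3.1) and (2.4) we obtain, for proper subsets $T$,

$$\frac1{2\mu_T^2}\le w_T\le\frac2{\mu_T^2},\qquad \sum_{i\in S}w_i\le\frac1\varepsilon,\qquad \varepsilon\le2\eta\mu'^2\le\frac{\mu'^2}2. \tag{3.2}$$

For $k\ge3$ we also have

$$\varepsilon\le\delta\le\frac{\mu''^2}2\le\frac1{200m^2}. \tag{3.3}$$

Let $\gamma^2$ be the least eigenvalue of $G_S$, with $\gamma\ge0$. Testing with optimal weights gives $\gamma\le\sqrt m\,\mu$. The next lemma is the main step.

**Lemma 3.2.** *Let $k\ge3$.*

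(i) *If $\mu\le\varepsilon^{28}$, then $\sigma\le-1$.*

(ii) *If $\mu=\mu'$ and $\gamma\le\varepsilon^9$, then $\sigma\ge1$.*

*Proof.* In both parts $\gamma\le\varepsilon^9$. Let $v$ be a unit eigenvector for $\gamma^2$, so that $\|A_Sv\|=\gamma$. Put

$$u_i=|v_i|w_i,\qquad \Xi_0=\sum_{i\ne j}v_iv_jw_iw_j.$$

We begin with two observations.

(O1) *If, for some $i$, all $\xi$ supported in $S\setminus\{i\}$ satisfy $\|A\xi\|\ge(\varepsilon/2)\|\xi\|_\infty$, then $|\Xi-\Xi_0|\le1$.*

Indeed, by the Courant–Fischer theorem, the second smallest eigenvalue of $G_S$ is at least $\varepsilon^2/(4m)\ge\varepsilon^4$. So the spectral norm of $M-vv^T$ is at most $\max\{\gamma^2\varepsilon^{-6},\varepsilon^2\}=\varepsilon^2$. Now use $\sum_iw_i\le1/\varepsilon$.

(O2) *If $\xi=v-v_ie_i$ satisfies $\|A\xi\|\ge\mu_i\|\xi\|_\infty$, then $|v_i|\ge\mu_i$ and $u_i\ge1/(2\mu_i)$.*

Indeed, if $|v_i|<\mu_i$, then $\|\xi\|_\infty\ge1/m$, and so

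$$\mu_i/m\le\|A\xi\|\le\gamma+\mu_i/(10m).$$

This contradicts $\gamma\le\varepsilon\le\mu_i/(20m)$. The bound on $u_i$ follows from (3.2).

(i) Lemma 3.1 applies with $T=S$ and $\alpha=\varepsilon$. Its part (ii) gives the hypothesis of (O1). Since $\gamma<\varepsilon/(2\sqrt m)$, it also shows that we may take $v>0$. By (2.1), (O2) applies to every $i$, so $u_i\ge5m$ and $\Xi_0\ge50m^2$. Lemma 2.2 gives $\|P(S,\delta^{28})\|\le2\delta^{28}$. Therefore $\sigma\le4-\Xi_0+1\le-1$.

(ii) We distinguish two cases.

(Case 1) $\mu\ge\delta^9$. Since $|M_{ij}|\le1$ and $w_i\le2\delta^{-18}$, we have $|\Xi|\le4m^2\delta^{-36}$. Lemma 2.2 gives $\|P(S,\delta^{28})\|\ge\delta^9/2$. By (3.3),

$$\sigma\ge\delta^{-38}/4-4m^2\delta^{-36}\ge1.$$

(Case 2) $\mu<\delta^9$. Number the indices so that $\mu_1=\mu$. Call $i$ *small* if $\mu_i\le\delta^3$; in particular, $1$ is small. For a small $i$, Lemma 3.1 applies to $S\setminus\{i\}$ with $\alpha=\delta$. Its part (iii), together with (O1) and (O2), gives $|\Xi-\Xi_0|\le1$ and

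$$|v_i|\ge\mu_i\ge\varepsilon,\qquad u_i\ge1/(2\mu_i)\qquad\text{for small }i. \tag{3.4}$$

The sum of the $u_i$ over the other indices is at most $R=2m\delta^{-6}$. Since $\gamma<\mu$, (2.1) shows that $v$ has components of both signs.

We claim that two distinct small indices $i,l$ cannot satisfy $v_iv_l>0$. Suppose they do. After a change of sign, $v_i,v_l>0$ and $v_j<0$ for some $j$. Let $\nu'$ be optimal weights of $S\setminus\{l\}$, and put $\xi=\nu'-(\nu'_i/v_i)v$. Then $\xi_i=0$, $\xi_l<0$ and $\xi_j\ge\delta/2$. Lemma 3.1(ii) for $S\setminus\{i\}$ yields

$$\delta^2/4\le\|A\xi\|\le\mu_l+\gamma/v_i\le\delta^3+\varepsilon^8.$$

This contradicts (3.3) and proves the claim.

Choose the sign of $v$ so that $v_1>0$. Let $V_+$ and $V_-$ be the sums of the $u_i$ over the positive and the negative components of $v$, and let $R_+=V_+-u_1$. Each sign class contains at most one small index. Hence $R_+\le R$ and

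$$\Xi_0\le2V_+R_++2V_-R-2V_+V_-. \tag{3.5}$$

By (3.4), $V_+\ge\delta^{-9}/2\ge4R$. We next show that

$$V_-\ge\max\{4R_+,\ \delta/2\}. \tag{3.6}$$

Suppose first that $v_1$ is the only positive component, so that $R_+=0$. Put $b=\sum_{i\ne1}|v_i|$. Since $\|a_1\|\ge\delta$ and $v_1\ge1-b$, we have

$$\delta(1-b)\le\|v_1a_1\|\le\gamma+b.$$

Thus $V_-\ge b\ge\delta/2$.

Suppose next that $v_l>0$ for some $l\ne1$. Let $\nu$ be optimal weights of $S\setminus\{1\}$, and let $t$ be the largest number for which $\xi=\nu+tv\ge0$. Then $\xi_j=0$ for some $j$ with $v_j<0$, and $\|\xi\|_1\ge\xi_l+\xi_1\ge\delta/2+tv_1$. By (2.1),

$$\mu_j\le\frac{\mu_1+t\gamma}{\delta/2+tv_1}\le\max\Big\{\frac{2\mu_1}\delta,\ \frac\gamma{v_1}\Big\}\le2\delta^8.$$

So $j$ is small, and $V_-\ge u_j\ge\delta^{-8}/4\ge4R$. This proves (3.6).

From (3.5) and (3.6), $\Xi_0\le-V_+V_-\le-\delta^{-8}/4\le-2$. Therefore $\sigma\ge-\Xi\ge1$. □

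**Lemma 3.3.** *For $k\ge2$, the radicand in (2.6) is positive and $0<h\le\mu^2\varepsilon^{-112}$. If $\mu=\mu'$, then $h\ge\varepsilon^{18k+56}$.*

*Proof.* Let $k=2$, say $S=\{1,2\}$, and let $\phi<\pi$ be the angle between $a_1$ and $a_2$. The radicand is $\|a_1\|^2\|a_2\|^2>0$, and

$$h=2\|a_1\|\|a_2\|\cos^2(\phi/2)>0.$$

Projection onto the bisector gives $\mu\ge\mu'\cos(\phi/2)$. Hence $h\le\mu^2/\mu'^2\le\mu^2/\varepsilon$. If $\mu=\mu'$, then $p_S$ is one of the two columns, so $h\ge a_1^Ta_2\ge\mu^2\ge\varepsilon$.

Let $k\ge3$ and $\Delta=\det G_S$. The eigenvalues of $G_S$ are at most one, so $\gamma^{2k}\le\Delta\le\gamma^2\le m\mu^2$. If $\Delta=0$, then $\gamma=0$, and $\mu=\mu'$ by Lemma 2.1(ii). In that event Lemma 3.2 gives $\sigma\ge1$. Thus the radicand and $h$ are always positive.

Since $\|P(S,\delta^{28})\|\le1/5$ and $|\Xi|\le\varepsilon^{-2}$, both numbers $\sqrt{\sigma^2+\Delta}\pm\sigma$ are at most $2|\sigma|+1\le\varepsilon^{-56}$. Their product is $\Delta$, so

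$$\Delta\,\varepsilon^{56}\le h\le\varepsilon^{-56}. \tag{3.7}$$

If $\mu>\varepsilon^{28}$, the asserted upper bound follows from (3.7). Otherwise $\sigma\le-1$, and $h\le\Delta/2\le m\mu^2\le\mu^2\varepsilon^{-112}$.

Finally, let $\mu=\mu'$. If $\gamma\le\varepsilon^9$, then $h\ge2$ by Lemma 3.2. Otherwise $\Delta\ge\varepsilon^{18k}$, and (3.7) gives the lower bound. □

**Theorem 3.4.** *Let $m,n\ge1$ and $0<\eta\le1/4$. Formula A is a radical formula on $U$ of depth at most $\min\{m-1,n\}$. For every $A\in U$,*

$$\|\Phi(A)-p(A)\|\le\frac{\eta\,\mu(A)^2}{1+\|A\|^2}. \tag{3.8}$$

*In particular, $\Phi$ is real analytic on $U$, and*

$$a_j^T\Phi(A)\ge(1-\eta)\mu(A)^2>0\quad\text{for all }j,\qquad \big|\,\|\Phi(A)\|-\mu(A)\big|\le\eta\mu(A). \tag{3.9}$$

*The number of operations is at most $(2m)^r$ times a fixed polynomial in $m$ and $n$.*

*Proof.* We first complete the induction for the scaled matrix. Estimate (3.1) is trivial for $|S|=1$. For $k\ge2$, Lemma 3.3 shows that (2.7) is well defined and that $0<\theta\tau\le\varepsilon\mu^2$. Put $q=q(S,\theta^2\tau^2)$. By Lemma 2.2,

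$$\|\hat p_S-p_S\|\le\varepsilon\mu^2+\frac{\|q-p_S\|}{1+\theta}.$$

If $\mu<\mu'$, the last term is at most $\varepsilon\mu^2$ by Lemma 2.1(ii). If $\mu=\mu'$, then $\theta\ge1/\varepsilon$, and $\|q-p_S\|\le3\mu$ by Lemma 2.1(i). The last term is then at most $3\mu\varepsilon\le6\eta\mu^3\le\eta\mu^2/2$. Since $\varepsilon\le\eta/2$, (3.1) follows in both cases.

If $m>n$, Lemma 2.1(iii) and the bound $w_T\ge1/(2\mu_T^2)$ give $\tau_0\le\eta\mu_J^2$, so Lemma 2.2 applies in Step 5. Undoing the scaling, we obtain $\|\Phi(A)-p(A)\|\le\eta\mu(A)^2/s_A$ for all $m$ and $n$. This proves (3.8), and (3.9) follows from (2.1).

For the depth, suppose that $\hat p_T$ has depth at most $|T|-1$ whenever $|T|<k$. Then $\varepsilon$ and the $w_i$ have depth at most $k-2$. For $k\ge3$, $\delta$ has depth at most $k-3$, so $P(S,\delta^{28})$ has depth at most $k-2$. Hence $\sigma$ has depth at most $k-2$ for every $k\ge2$. It follows that $h$, $P(S,\tau)$ and $\hat p_S$ have depth at most $k-1$. Step 5 adds one level when $m>n$.

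There are at most $m^r$ index sets of size at most $r$, and each has fewer than $2^r$ subsets. All linear systems are positive definite and can be solved without pivoting, and determinants can be computed in polynomially many operations without division. This gives the operation count. □

## 4 Necessary Depth

We now show that the nesting cannot be avoided, whatever the size of the formula. The idea is to continue the formula analytically along a chain of faces of the set of unsolvable data. Each face accounts for one level of nesting. Inequalities between vectors are understood componentwise.

**Lemma 4.1.** *Let $s\ge0$ and $l\ge1$. Let $W\subset R^s\times R^l$ be open. Suppose that $W$ contains all $(x,y)$ with $y>0$, and all $(x,0)$ for which some $x_j$ is positive. For every closed formula on $W$ there is a point $\bar z=(\bar x,0)$, with $\bar x<0$, near which the following hold.*

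(i) *Every entry of depth at most $s$ agrees on $W$ with a quotient of functions analytic near $\bar z$, whose denominator has no zero on $W$.*

(ii) *Every entry of depth less than $s$ agrees on $W$ with a function analytic near $\bar z$. If the entry is positive on $W$, this function is positive at $\bar z$.*

*Proof.* For each entry of type (c), add the functions $\pi_i(F_1,F_2,\dots)$ to the list. They are positive on $W$ and have smaller depth than that entry.

For $t=0,\dots,s$ we construct a point $z_t$ at which (i) and (ii) hold with $t$ in place of $s$. Its first $t$ coordinates will be negative, and the others zero. Observe that quotients as in (i) are preserved by operations of type (b). Hence we may take $z_0=0$.

Suppose that $z_t$ is given, with $t<s$. Choose an open ball $B$ about $z_t$ on which all the quotient representations hold. Let $Z$ be the product of the denominators of all entries of depth at most $t$ and the numerators of those among them that are positive on $W$. Then $Z$ is analytic on $B$ and has no zero on $B\cap W$.

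Consider the subspace

$$V=\{(x,0):x_j=0\text{ for }j>t+1\}.$$

The points of $V\cap B$ with $x_{t+1}>0$ belong to $W$. So $Z$ does not vanish identically on the connected set $V\cap B$, and its zeros there have empty relative interior. Choose $z_{t+1}\in V\cap B$ with its first $t+1$ coordinates negative and $Z(z_{t+1})\ne0$.

All entries of depth at most $t$ extend analytically to $z_{t+1}$. Those that are positive on $W$ are nonzero there. They are therefore positive there, because $z_{t+1}$ lies in the closure of $W$. This is (ii).

In particular, for each entry of type (c) and depth $t+1$, the extended arguments at $z_{t+1}$ lie in the corresponding set $\Omega$. These entries thus extend analytically as well. The remaining entries of depth $t+1$ arise by operations of type (b), which proves (i). □

**Theorem 4.2.** *Let $d(A)$ be the output of a closed formula on $U$.*

(i) *If $d(A)$ solves (1.2) for every $A\in U$, then the depth is at least $\min\{m,n\}-1$.*

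(ii) *If $d(A)$ satisfies (3.8) in place of $\Phi(A)$, then the depth is at least $\min\{m-1,n\}$.*

*Proof.* (i) Let $s=r-1$. For $(x,y)\in R^s\times R$, take the columns

$$e_1,\ \dots,\ e_s,\qquad x_1e_1+\dots+x_se_s+ye_r,$$

repeating the last one if $m>r$. The system (1.2) is solvable unless $y=0$ and $x\le0$. Restrict the formula to this family, and append the positive entries $a_j^Td$. If the depth were less than $s$, Lemma 4.1(ii) would give a solution at a point $(\bar x,0)$ with $\bar x<0$. No solution exists there.

(ii) Estimate (3.8) implies (1.2), so by (i) we may assume $m>n$. Let $s=n-1$. For $(x,y)\in R^s\times R^2$, take the columns

$$e_1,\ \dots,\ e_s,\qquad (x,y_1),\qquad (x,y_2),$$

again with repetitions if necessary. The set $W$ of solvable data satisfies the hypotheses of Lemma 4.1. Suppose that the depth is at most $s$, and fix $x=\bar x$ from that lemma.

Fix $y>0$, and consider the data $(\bar x,ty)$ as $t\downarrow0$. At $t=0$ the origin lies in the convex hull of the columns, so $\mu=O(t)$. Let $\beta$ be the total optimal weight on the columns other than $e_1,\dots,e_s$. By minimality, the last component of $p$ is $\beta t\min\{y_1,y_2\}$. The sum of its other components is $1-\beta-\beta\|\bar x\|_1$, and this is $O(t)$. With $c=1/(1+\|\bar x\|_1)$, estimate (3.8) therefore gives

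$$d_n(\bar x,ty)=c\,t\min\{y_1,y_2\}+O(t^2). \tag{4.1}$$

By Lemma 4.1(i), $d_n(\bar x,y)=F(y)/H(y)$ for small $y>0$, where $F$ and $H$ are analytic at $0$ and $H\not\equiv0$. Let $H_e$ be the lowest nonzero homogeneous part of $H$, of degree $e$. By (4.1), the homogeneous part of $F$ of degree $e+1$ equals $cH_e(y)\min\{y_1,y_2\}$ for all $y>0$. As a polynomial, it must then equal both $cH_ey_1$ and $cH_ey_2$. This is impossible. □

**Remark 2** Formula A has the least possible depth for the accuracy (3.8), for all $m$ and $n$. For merely solving (1.2), its depth is least possible when $m\le n$. When $m>n$, the least depth for that weaker task is $n-1$ or $n$, and we do not decide which.

## 5 Applications

### 5.1 Affine inequalities and feedback

Let $\mathcal V$ be the open set of data for which the system

$$c_j+b_j^Tu>0,\qquad j=1,\dots,N, \tag{5.1}$$

has a solution $u\in R^n$. Let $u^*$ be the point of least norm in the closure of the solution set.

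**Theorem 5.1.** (i) *A radical formula of depth at most $\min\{N,n+1\}$ solves (5.1) on $\mathcal V$. No closed formula of depth less than $\min\{N,n\}$ does so.*

(ii) *There is a radical formula on $\mathcal V\times\{\kappa>0\}$, of depth at most $\min\{N,n+1\}+1$, whose output solves (5.1) and satisfies $\|u-u^*\|\le\kappa$.*

*Proof.* (i) Apply Formula A to the $N+1$ columns $(0,1)$ and $(b_j,c_j)$ in $R^{n+1}$. If the output is $(z',z_0)$, then $z_0>0$ and $u^0=z'/z_0$ solves (5.1).

For the lower bound, put $s=\min\{N,n\}$ and use the inequalities

$$u_j>0\quad(j<s),\qquad x_s+\sum_{j<s}x_ju_j+yu_s>0,$$

with repetitions if $N>s$. They are solvable unless $y=0$ and $x\le0$. Lemma 4.1(ii) applies as in Theorem 4.2(i).

(ii) Put

$$H=1+\|u^0\|^2,\qquad \zeta=\Big(\sum_j\frac1{c_j+b_j^Tu^0}\Big)^{-1},\qquad t=\frac{\kappa^2}{4\kappa^2+9H}<\frac14.$$

Let $A$ have the columns $(0,1)$ and $(b_j,c_j)/(t\zeta)$, and write $\mu=\mu(A)$. The vector $((1-t)u^*+tu^0,1)$ has inner product at least one with each column, and hence with $p(A)$. Consequently

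$$\mu^{-2}\le\min\{H,\ 1+\|u^*\|^2+tH\}.$$

Put $\beta=1+\|A\|^2$. Apply Lemma 2.2 to $A/\beta$ with $\tau=t/(H\beta^2)$, and multiply the result by $\beta$. This adds one level and gives a vector $z=(z',z_0)$ with $\|z-p(A)\|\le t\mu^2/\beta$. Its inner products with the columns are at least $(1-t)\mu^2$, and $\|z\|\le(1+t)\mu$. Thus $u=z'/z_0$ solves (5.1), and

$$1+\|u\|^2\le\Big(\frac{1+t}{1-t}\Big)^2\mu^{-2}\le(1+8t)\mu^{-2}\le1+\|u^*\|^2+9tH.$$

Finally, $\|u-u^*\|^2\le\|u\|^2-\|u^*\|^2\le9tH\le\kappa^2$. □

**Remark 3** (i) For a control-affine system, (5.1) can combine a Lyapunov inequality, any number of barrier inequalities, and a polytope of admissible controls. Suppose that these are strictly compatible at every state $x\ne0$, and take $\kappa=\|x\|^2$. Then Theorem 5.1(ii) gives a feedback in closed form that is as smooth as the data for $x\ne0$. It tends to zero at the origin whenever $u^*$ does. This provides a universal formula, as asked for in [14], for every polytope with nonempty interior.

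(ii) Even one inequality $c+b^Tu>0$ with $u\in(-1,1)^n$ needs depth at least $n$. To see this, take $b=-x$ and $c=y+\sum_jx_j$. The system is solvable exactly when $y+2\sum_j\max\{x_j,0\}>0$, and Lemma 4.1(ii) applies with $s=n$.

### 5.2 A strongly sub-feasible method

We return to (1.1) and assume that the gradients $g_j=\nabla f_j$ are locally Lipschitz. The framework below is that of [4, 7], and the analysis is standard once (3.9) is available. Put $L=L_1\cup L_2$ and

$$F(x;c)=f_0(x)-c\sum_{j\in L_2}f_j(x),\qquad \psi(x)=\max\{0,\ f_j(x),\ j\in L\},\qquad \chi(x)=\sum_{j\in L_2}|f_j(x)|.$$

For $j\in L$, let $D_j(x)=-f_j(x)$ if $f_j(x)\le0$, and $D_j(x)=\psi(x)-f_j(x)$ otherwise. Let $A(x;c)$ have the columns $(g_j(x),D_j(x))\in R^{n+1}$, $j\in L$. When $\psi(x)=0$, add the column $(\nabla F(x;c),0)$.

**Assumption A1** *At every $x$, if $\sum_{j\in L}\lambda_jg_j(x)=0$, with $\lambda_j\ge0$ and $\lambda_jD_j(x)=0$ for $j\in L_1$, then $\lambda=0$.*

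This is weaker than the linear independence assumed in [4]. For example, it permits repeated inequality constraints.

**Algorithm B** Data: $x^0\in R^n$, $c_0=1$, $\eta=1/4$. For $k=0,1,\dots$, do the following.

**Step 1** (Compute direction): Let $A_k=A(x^k;c_k)$. If $\mu(A_k)>0$, let $-d^k$ consist of the first $n$ components of $\Phi(A_k)$, and put $\rho_k=\|\Phi(A_k)\|$. Otherwise put $\rho_k=0$. By Theorem 3.4, the second case occurs exactly when the evaluation breaks down or its output violates (1.2).

**Step 2** (Update parameter): If $\psi(x^k)=\chi(x^k)=\rho_k=0$, stop. Otherwise, if $\psi(x^k)=0$ and $\rho_k\le\chi(x^k)/c_k$, put $c_{k+1}=2c_k$ and $x^{k+1}=x^k$, and skip Step 3.

**Step 3** (Do line search): Put $c_{k+1}=c_k$ and $x^{k+1}=x^k+td^k$, where $t$ is the first of $1,1/2,1/4,\dots$ such that

$$\begin{aligned}
f_j(x^k+td^k)&\le0&&\text{if }f_j(x^k)\le0,\ j\in L,\\
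f_j(x^k+td^k)&\le\psi(x^k)-t\rho_k^2/4&&\text{if }f_j(x^k)>0,\ j\in L,\\
F(x^k+td^k;c_k)&\le F(x^k;c_k)-t\rho_k^2/4&&\text{if }\psi(x^k)=0.
\end{aligned}$$

**Theorem 5.2.** *Suppose that the gradients are locally Lipschitz, Assumption A1 holds, and the iterates are bounded. Then $\psi(x^k)=0$ after finitely many iterations, and $c_k$ changes finitely often. Algorithm B either stops at a KKT point of (1.1), or $\sum_k\rho_k^2<\infty$ and every accumulation point is a KKT point. If some accumulation point is isolated, the whole sequence converges.*

*Proof.* By A1 and Step 2, $\rho_k>0$ whenever Step 3 is reached. From (3.9),

$$g_j(x^k)^Td^k\le-\rho_k^2/3+\rho_kD_j(x^k),\qquad \|d^k\|\le\rho_k.$$

When $\psi(x^k)=0$, also $\nabla F(x^k;c_k)^Td^k\le-\rho_k^2/3$. Let $\Lambda$ be a common Lipschitz constant of these gradients on a ball containing the search segment. The line search conditions hold once $t\le\min\{1,1/\rho_k,1/(6\Lambda)\}$. Hence the step sizes are bounded away from zero while $c_k$ is fixed.

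Suppose that $\psi(x^k)>0$ for all $k$. The second line search condition then forces $\rho_k\to0$. Take a subsequence along which $x^k\to\bar x$ and the optimal weights of $A_k$ converge. Note that $D_j(x^k)\to0$ implies $D_j(\bar x)=0$. The limiting weights thus contradict A1. So $\psi$ reaches zero, and the first line search condition keeps it there.

Suppose that $c_k$ is doubled infinitely often. At those iterations $\chi(x^k)>0$ and $\mu(A_k)\le2\chi(x^k)/c_k\to0$. Let $\lambda_0^k$ and $\lambda_j^k$, $j\in L$, be optimal weights. Divide $(c_k\lambda_0^k,\ \lambda_j^k,\ j\in L)$ by the sum of its components, which is at least one. Pass to a limit $(\vartheta,\nu)$ along a subsequence with $x^k\to\bar x$. Then

$$\sum_{j\in L_1}\nu_jg_j(\bar x)+\sum_{j\in L_2}(\nu_j-\vartheta)g_j(\bar x)=0,\qquad \nu_jD_j(\bar x)=0.$$

Assumption A1 gives $\nu_j=0$ on $L_1$ and $\nu_j=\vartheta$ on $L_2$, so $\vartheta>0$. Along the subsequence, the last component of $p(A_k)$ is eventually at least $\vartheta\chi(x^k)/2$. This contradicts $\mu(A_k)\le2\chi(x^k)/c_k$.

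Thus $c_k=c$ and $\chi(x^k)\le c\rho_k$ for large $k$. The third line search condition gives $\sum_k\rho_k^2<\infty$. At a terminal point or an accumulation point $x^*$, we therefore have feasibility and weights, summing to one, such that

$$\lambda_0\nabla F(x^*;c)+\sum_{j\in L}\lambda_jg_j(x^*)=0,\qquad \lambda_jf_j(x^*)=0\quad(j\in L).$$

By A1, $\lambda_0>0$, so $x^*$ is a KKT point. Finally, $\|x^{k+1}-x^k\|\le\rho_k\to0$. The set of accumulation points of the bounded sequence is therefore connected, which proves the last assertion. □

**Remark 4** We report no numerical experiments. The exponents in Formula A were chosen to keep the proofs short, and they are far too large for floating-point arithmetic. The size of the formula is also exponential in $\min\{m,n\}$. A radical formula of polynomial size would decide strict linear feasibility in polynomially many arithmetic operations, comparisons and square roots, which is a variant of Smale's ninth problem [15].
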